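# One Identity Suffices: A Short Convergence Proof for Multi-Agent Alternate Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Taking turns is a natural way to keep the environment stationary in decentralized cooperative multi-agent reinforcement learning. The main theorem behind MA2QL (Su et al., 2022) states that agents who take turns running Q-iteration to a small tolerance $\varepsilon$ reach a Nash equilibrium. We prove this theorem from a single *handover identity*: two consecutive learners evaluate the same joint action, so the reward cancels when their Bellman equations are subtracted. The proof needs no policy evaluation, policy improvement theorem, or iteration count. It allows a larger tolerance than the original proof and closes a gap in it. A three-state game shows that the tolerance cannot be arbitrary. As a by-product, the same identity gives convergence when every turn consists of just one Q-iteration.

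## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents maximize a common return. When learning is fully decentralized, each agent treats the others as part of its environment, and that environment changes whenever they learn. Multi-agent alternate Q-learning (MA2QL; Su et al., 2022) avoids this by allowing only one learner at a time.

The guarantee for MA2QL is Theorem 1 of Su et al. (2022). If the limiting Q-functions have unique maximizers and every turn is sufficiently accurate, then the joint policy converges to a Nash equilibrium. Their proof first analyzes a different algorithm, alternate policy iteration, and then transfers its convergence to truncated Q-iteration.

In this paper, we work directly with the Bellman equations of two consecutive turns. ***The joint action at which one agent stops is the joint action from which the next agent starts.*** This gives one inequality, which shows that the values increase. Its equality case shows that the policies stop changing. The two arguments compare as follows.

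| Step | Su et al. (2022) | This paper |
|---|---|---|
| Monotonicity | Policy evaluation, then an unrolled policy improvement argument | Subtract two Bellman equations |
| Truncation | An iteration bound, then a five-term comparison with the limit | $\Delta-2\varepsilon>0$, where $\Delta$ is the action gap |
| Convergence | Transferred from alternate policy iteration | Equality in the first step |

The complete proof is Lemma 1 together with Appendix A.1. It uses none of the lemmas of Su et al. (2022). Sections 3.2 and 5 are complements, and the proof does not depend on them.

## 2 Background

### 2.1 Preliminaries

**Cooperative Markov game.** We use the tabular setting with state-based policies in which Su et al. (2022) carry out their analysis. There are $n$ agents, a finite state set $S$, and finite action sets $A_1,\dots,A_n$. A joint action $\boldsymbol a$ in state $s$ earns the common reward $r(s,\boldsymbol a)$ and leads to $s'$ with probability $P(s'|s,\boldsymbol a)$. Rewards are discounted by $\gamma\in[0,1)$. A joint policy is a *Nash equilibrium* if no agent can raise the expected return from any state by changing only its own policy.

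**Alternate Q-iteration.** We number the turns consecutively, so agent $i$ learns at turn $m=(k-1)n+i$ in round $k$. Let $\boldsymbol\pi^m$ be the joint policy after turn $m$. For $U:S\to\mathbb R$, define the backup of the learner $i$ at turn $m$ by

$$
(B_mU)(s,a_i)=r\big(s,a_i,\pi^{m-1}_{-i}(s)\big)+\gamma\sum_{s'}P\big(s'|s,a_i,\pi^{m-1}_{-i}(s)\big)\,U(s'). \tag{1}
$$

Starting from its own previous table, the learner applies the Q-iteration $Q\leftarrow B_m(\max_a Q(\cdot,a))$ one or more times and obtains a table $Q_m$. It then chooses $\pi_i^m(s)\in\arg\max_a Q_m(s,a)$, breaking ties arbitrarily. The other agents keep their policies. If the initial policies are randomized, we start counting after the first round, when all policies have become deterministic.

**Targets.** The Q-iteration of turn $m$ is a $\gamma$-contraction in the maximum norm. We call its unique fixed point the *target* $Q_m^*$, so that

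$$
Q_m^*=B_mV_m,\qquad V_m(s)=\max_a Q_m^*(s,a). \tag{2}
$$

Su et al. (2022) write $Q_i^k$ and $Q_i^{*,k}$ for $Q_m$ and $Q_m^*$. A target is determined by the learner and the deterministic policies of the others, so *only finitely many targets are possible*. The limit points of an agent's targets are therefore the tables that occur infinitely often. We call them *limiting targets*.

**Best responses.** A policy that is greedy for $Q_m^*$ is a best response to $\pi_{-i}^{m-1}$. Indeed, whatever agent $i$ plays against $\pi_{-i}^{m-1}$, equation (2) gives

$$
\mathbb E[r(s_t,\boldsymbol a_t)]=\mathbb E[Q_m^*(s_t,a_{i,t})-\gamma V_m(s_{t+1})]\le\mathbb E[V_m(s_t)-\gamma V_m(s_{t+1})].
$$

Summing with weights $\gamma^t$ bounds the expected return by $V_m(s_0)$, with equality for a greedy policy.

### 2.2 The Handover Between Turns

Consecutive learners face different Markov decision processes, but in each state these processes share a joint action.

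**Lemma 1 (handover identity).** *Let agent $i$ learn at turn $m$ and agent $j$ at turn $m+1$. Fix $s$ and let $\boldsymbol a=\boldsymbol\pi^m(s)$. Then, for all $U,U':S\to\mathbb R$,*

$$
(B_mU)(s,a_i)-(B_{m+1}U')(s,a_j)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,\boldsymbol a)}\big[U(s')-U'(s')\big]. \tag{3}
$$

*Proof.* Since $\pi^{m-1}_{-i}=\pi^m_{-i}$, both backups are evaluated at the joint action $\boldsymbol a$. The two rewards in (1) cancel. ∎

## 3 Method

We apply the identity first to the targets, which proves the main theorem. We then apply it to the tables that the agents actually hold, which covers turns of a single iteration.

### 3.1 Alternate Q-Iteration with Tolerance $\varepsilon$

**Theorem 1 (multi-agent alternate Q-iteration).** *Suppose that every limiting target has a unique maximizing action in every state. Let $\Delta>0$ be the smallest gap between the best action and another action, over these finitely many tables and all states, with $\min\emptyset=\infty$. If $\varepsilon<\Delta/2$ and*

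$$
\|Q_m-Q_m^*\|_\infty\le\varepsilon\quad\text{for all sufficiently large }m, \tag{4}
$$

*then $\boldsymbol\pi^m$ is eventually constant, and its final value is a Nash equilibrium.*

The proof is in Appendix A.1.

Theorem 1 contains the theorem of Su et al. (2022). They assume unique maximizers for $Q_i^*$, which their proof defines as the limit of agent $i$'s targets. When these limits exist, our assumption is the same as theirs, and we do not presuppose that they exist. Their proof takes $\varepsilon=\Delta/6$ at every turn, which (4) covers. (Their displayed definition of $\Delta$ has a maximum over competing actions, but the estimate that follows it uses the minimum, as we do.)

The tolerance can be fixed before learning starts. Let $\Delta_0$ be the smallest positive difference between two action values at the same state, over all possible targets. This constant depends only on the game, and $\Delta\ge\Delta_0>0$. Hence any $\varepsilon<\Delta_0/2$ is small enough for every initialization. By contraction, each turn reaches any positive tolerance in finitely many iterations.

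One could instead read the original statement as *assuming* that the targets converge, with $\varepsilon$ arbitrary. Theorem 1 covers this reading too. Each agent's target is then eventually constant, so each of its later turns shrinks its error by a factor of $\gamma$ or better. The errors tend to zero, and (4) holds for every positive tolerance.

### 3.2 Alternate Q-Iteration with One Update per Turn

Su et al. (2022) observe experimentally that one Q-iteration per turn is enough in their didactic game. The handover identity explains this.

**Corollary 1 (one update per turn).** *If every turn consists of exactly one Q-iteration, then $\|Q_m-Q_m^*\|_\infty\to0$ for all initial tables. Under the uniqueness assumption of Theorem 1, the joint policy is therefore eventually constant at a Nash equilibrium.*

The proof is in Appendix A.2.

## 4 Related Work

**Sequential updates.** The algorithm and the theorem are due to Su et al. (2022), and we know of no other proof of their statement. That improvement must terminate on a finite set is familiar from potential games (Monderer and Shapley, 1996). Bertsekas (2019, Proposition 4.1) treats agent-by-agent policy iteration, and Nekoei et al. (2023, Proposition 1) treat sequential best responses. Both use exact updates.

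The closest argument to ours is that of Bertsekas (2020, Proposition 3.1) for multiagent value iteration. It also obtains monotonicity from the fact that the next agent may keep its current action. There, the agents pass a single value function to one another, and distinct policies are assumed to have distinct values. Here, each agent keeps a private table. The maximum-over-states comparison that we apply to (3) is standard in dynamic programming (Puterman, 1994).

**Decentralized learning.** Choosing the tolerance below a minimum separation of Q-values, taken over all deterministic policies, is a device of Arslan and Yüksel (2017). Su et al. (2022) use a gap at the limit. Proving convergence of value estimates by controlling their accumulated decreases, as we do for Corollary 1, appears in work on fictitious play by Baudin and Laraki (2021) and Sayin et al. (2022). For identical-interest games, the former use common value estimates, while the latter allow private estimates when one agent controls the transitions. Our example below is in the spirit of the counterexamples of Williams and Baird (1993) for asynchronous policy iteration.

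## 5 A Didactic Game

We now ask whether the restriction on $\varepsilon$ can be dropped. It cannot: *for every $\varepsilon>0$, there is a run in which all targets have unique maximizers and every turn is $\varepsilon$-accurate, yet the joint policy cycles.*

**The game.** There are two agents with actions $\{0,1\}$ and three states $x,y,z$. Let $\gamma=3/4$ and $r(s,\boldsymbol a)=-a_1-2a_2$.

- From $x$, the next state is $y$ if $a_1=0$ and $x$ if $a_1=1$.
- From $y$, the next state is $x$ if $a_2=0$ and $z$ if $a_2=1$.
- State $z$ is absorbing.

Where an agent does not control the transition, every backup strictly prefers action $0$, and we initialize its policy accordingly. The joint policy is then described by $p=\pi_1(x)$ and $q=\pi_2(y)$. Substitution in (2) verifies the following targets, all of which have unique maximizers.

| Learner | Other policy | $V$ at $(x,y,z)$ | Values of actions $(0,1)$ at the controlled state |
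|---|---|---|---|
| 1 | $q=0$ | $(0,0,0)$ | $(0,-1)$ |
| 1 | $q=1$ | $(-3/2,-2,0)$ | $(-3/2,-17/8)$ |
| 2 | $p=0$ | $(0,0,0)$ | $(0,-2)$ |
| 2 | $p=1$ | $(-4,-2,0)$ | $(-3,-2)$ |

**The cycle.** Agent 2 starts from a table with entries in $[-12,0]$ that induces $q=1$. At each turn it iterates until its error is below $1/2$. Its action gaps are at least $1$, so it always chooses $q=p$.

Agent 1 starts from the zero table and performs one iteration per turn. Write $Q$ for its table and $W=\max_aQ(\cdot,a)$. Then $W(z)=0$ throughout, and its turns go as follows.

| Round | $q$ faced | Old $(W(x),W(y))$ | New $Q(x,\cdot)$ | New $p$ | New $(W(x),W(y))$ |
|---|---|---|---|---|---|
| 1 | 1 | $(0,0)$ | $(0,-1)$ | 0 | $(0,-2)$ |
| 2 | 0 | $(0,-2)$ | $(-3/2,-1)$ | 1 | $(-1,0)$ |
| 3 | 1 | $(-1,0)$ | $(0,-7/4)$ | 0 | $(0,-2)$ |

Rounds 1 and 3 end with the same $W$, $p$, and $q$, so the policies cycle forever. All tables and targets have entries in $[-12,0]$, so every error is at most $12$. Scaling the rewards, the initial tables, and agent 2's stopping threshold by $\varepsilon/12$ proves the claim.

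**The gap in the original proof.** Su et al. (2022) deduce convergence of the targets from their policy iteration lemma before choosing $\varepsilon$. That lemma concerns exact improvement steps, whereas the agents act on approximate tables. In the game above the targets alternate, so this deduction needs a condition on $\varepsilon$. Our proof establishes that the greedy choices are exact before it uses monotonicity.

## 6 Conclusion and Discussion

The convergence theorem for alternate Q-iteration follows from subtracting the Bellman equations of consecutive turns at their shared joint action. The same subtraction shows that one update per turn suffices, although the didactic game shows that turns of unequal length can cycle when the tolerance is large.

Like the original theorem, these results concern tabular learning with observed states, and the equilibrium need not be globally optimal. We leave open whether convergence always holds, under the uniqueness assumption, when all agents use the same fixed number $t\ge2$ of iterations per turn.

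## A Proofs

### A.1 Proof for Theorem 1

*Proof.* After discarding finitely many turns, every target is a limiting target and (4) holds. In each state, the best action of $Q_m^*$ then beats every other action in $Q_m$ by at least $\Delta-2\varepsilon>0$. Hence each learner selects the unique maximizer of its target.

Let $i$ and $j$ be the learners at turns $m$ and $m+1$. Fix $s$ and put $\boldsymbol a=\boldsymbol\pi^m(s)$. We have $V_m(s)=Q_m^*(s,a_i)$ and $V_{m+1}(s)\ge Q_{m+1}^*(s,a_j)$, so (2) and (3) give

$$
V_m(s)-V_{m+1}(s)\;\le\;Q_m^*(s,a_i)-Q_{m+1}^*(s,a_j)\;=\;\gamma\,\mathbb E_{s'}\big[V_m(s')-V_{m+1}(s')\big]. \tag{5}
$$

Thus $d=\max_s\big(V_m(s)-V_{m+1}(s)\big)$ satisfies $d\le\gamma d$, which means $V_m\le V_{m+1}$. Since only finitely many targets are possible, $V_m$ is eventually constant.

From then on both ends of (5) are zero, so equality holds and $a_j$ maximizes $Q_{m+1}^*(s,\cdot)$. By uniqueness, agent $j$ keeps this action. The joint policy is therefore eventually constant. Every agent's final policy is greedy for its target, so it is a best response to the others, and the joint policy is a Nash equilibrium. ∎

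### A.2 Proof for Corollary 1

*Proof.* Let $W_m=\max_aQ_m(\cdot,a)$. For $m>n$ we have $Q_m=B_mW_{m-n}$. Hence $\|W_m\|_\infty\le\|r\|_\infty+\gamma\|W_{m-n}\|_\infty$, and the sequence $W_m$ is bounded.

With $i$, $j$, and $\boldsymbol a$ as in Lemma 1, the action $a_i$ is greedy for $Q_m$. By (3),

$$
W_m(s)-W_{m+1}(s)\le Q_m(s,a_i)-Q_{m+1}(s,a_j)=\gamma\,\mathbb E_{s'}\big[W_{m-n}(s')-W_{m+1-n}(s')\big].
$$

The numbers $d_m=\max\{0,\max_s(W_m(s)-W_{m+1}(s))\}$ therefore satisfy $d_m\le\gamma d_{m-n}$, so they are summable. For each $s$, the sequence $W_m(s)+\sum_{\ell=1}^{m-1}d_\ell$ is bounded and nondecreasing. It follows that $W_m$ converges.

Finally, (1), (2), and $\|W_m-V_m\|_\infty\le\|Q_m-Q_m^*\|_\infty$ give

$$
\|Q_m-Q_m^*\|_\infty\le\gamma\|W_{m-n}-V_m\|_\infty\le\gamma\|W_{m-n}-W_m\|_\infty+\gamma\|Q_m-Q_m^*\|_\infty.
$$

The first term on the right tends to zero and $\gamma<1$, so $\|Q_m-Q_m^*\|_\infty\to0$. Thus (4) holds for every $\varepsilon>0$, and Theorem 1 gives the second assertion. ∎
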